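# Which Regression Vectors Survive Missing or Corrupted Coordinates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian linear regression when an adversary may erase or replace an $\eta$-fraction of the entries in every column. The optimal error is known when only the norm of the regression vector is constrained, and it is trivial once $\eta\gtrsim1/\sqrt d$. We determine how the error depends on the shape of the vector. For every $\beta$, a dimension-free formula in the sorted coefficients gives the minimax error over the box $\{\theta:|\theta_i|\le|\beta_i|\}$, up to constant factors and an arbitrarily small relative change in $\eta$. One estimator attains it on all boxes at once, which settles the minimax rate of every union of boxes. For noiseless labels and coefficients $i^{-a}$, the error is $\eta^{2a-1}$, $\eta\log^{3/2}(1/\eta)$ or $\eta^a\sqrt{\log(1/\eta)}$, according as $1/2<a<1$, $a=1$ or $a>1$. For coefficients $2^{-i}$, knowing the corruption locations essentially squares the error.

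## 1 Introduction

Diakonikolas, Diakonikolas, Kane, Lee and Pittas [DDKLP25] studied regression with a separate corruption budget for each column of the data. Such an adversary can touch every sample while damaging each feature only slightly.

**Definition 1.1 (Linear regression).** Under $D_{\beta,\sigma}$, we have $X\sim\mathcal N(0,I_d)$ and $y=\beta^\top X+\xi$, with independent $\xi\sim\mathcal N(0,\sigma^2)$.

**Definition 1.2 (Coordinate-wise adversaries).** After seeing $n$ samples, the adversary selects at most $\eta n$ entries in each of the $d+1$ columns. In the *erasure model* it replaces them by $\perp$. In the *replacement model* it replaces them by arbitrary reals. We put $\varepsilon=\eta$ in the first model, $\varepsilon=2\eta$ in the second, and $\ell=\log(1/\varepsilon)$.

The results of [DDKLP25] give the optimal error in terms of $\eta,d,\sigma,\|\beta\|$, outside a window at $\eta\asymp1/d$. The rates of the two models agree, and for $\eta\ge7/\sqrt d$ nothing improves on the zero estimator by more than a constant factor. The hard instances there are essentially flat vectors. Since the adversary acts on coordinates, a vector with decaying coefficients could behave differently. This leads to two questions.

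> *How does the optimal error depend on the shape of $\beta$?*
>
> *For which shapes does it help to know where the corruptions are?*

### 1.1 Our Results

Let $b_1\ge b_2\ge\cdots$ be the sorted magnitudes of $\beta$, with $b_i=0$ for $i>d$. Write $b_{>m}=(b_i)_{i>m}$.

**Definition 1.3 (The rate).** For an index $k$, the *effective noise* is $s=\sigma+b_k\sqrt\ell$. For $0\le m\le d$, put
$$w_i(M)=\sqrt{\log(eM^2/i)},\qquad \Phi_m(\tau,M)=\sum_{i\le m}\min\{\tau,\,b_iw_i(M)\}.$$
Call $(m,M,\tau)$ *feasible* if $M\ge\sqrt m$, $\tau\ge s$ and $\Phi_m(\tau,M)\le M\tau$. Let $L_m$ be the infimum of $M\tau$ over feasible triples with this $m$, and set
$$R_k(\beta,\sigma)=\min_{0\le m\le d}\big(\|b_{>m}\|+\varepsilon L_m\big).$$

Within a factor $O(\sqrt\ell)$, the rate equals
$$\min_m\big(\|b_{>m}\|+\varepsilon K_m\big),\qquad K_m=s\sqrt m+\sum_{i\le m}\min(s,b_i).\tag{1}$$
So large coefficients are charged by their number, intermediate ones by their $\ell_1$ norm, and small ones by their $\ell_2$ norm.

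Fix $\gamma\in(0,1/2]$ and let $k_\pm=\lceil(1\pm\gamma)/\varepsilon\rceil$. Throughout, $\eta$ is below a sufficiently small constant. This constant and all implicit constants depend only on $\gamma$, unless stated otherwise.

**Theorem 1.4 (Upper bounds).** Let $n\ge Cd\eta^{-2}\log(d/\eta)$. In either model there are estimators with the following guarantees, for every $\beta$ and $\sigma\ge0$, with probability at least $0.99$.

(a) An estimator that knows only $\eta$ has error $O(R_{k_-}(\beta,\sigma))$.

(b) A polynomial-time estimator that knows $\eta$ and $\sigma$ has error $O\big(\ell\,(R_k(\beta,\sigma)+\varepsilon\sigma)\big)$. Here $k=\lceil c_1/\varepsilon\rceil$ for an absolute constant $c_1>0$.

Our main result is the matching lower bound. Let $\mathrm{Box}(\beta)=\{\theta:|\theta_i|\le|\beta_i|\text{ for all }i\}$.

**Theorem 1.5 (Lower bound).** In either model, for every $d$, $\beta$ and $\sigma\ge0$, there are $\beta^+,\beta^-\in\mathrm{Box}(\beta)$ with the following property. Any estimator, even one that knows $\sigma$ and $\beta^\pm$, has error $\Omega(R_{k_+}(\beta,\sigma))$ on one of the two vectors with probability at least $\frac12-(d+1)e^{-\Omega(\eta n)}$.

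The rate is nondecreasing in each $|\beta_i|$. Hence the minimax error over any union of boxes $\Theta$ lies between constant multiples of $\sup_\Theta R_{k_+}$ and $\sup_\Theta R_{k_-}$. This covers sparse vectors and strong and weak $\ell_q$ balls.

Rescaling $\tau$ shows that $R_{k_-}/R_{k_+}$ is at most the ratio of the two effective noises. The bounds therefore match unless the coefficients drop steeply near index $1/\varepsilon$. In all cases, the upper bound at budget $\eta$ is at most a constant times the lower bound at budget $\eta(1+\gamma)/(1-\gamma)$.

| Parameter set | Minimax error |
|---|---|
| Box with $r<k_-$ equal nonzero sides | $\min\{\lVert\beta\rVert,\ \varepsilon\sqrt r(\sigma+\lVert\beta\rVert),\ \varepsilon r\sigma\}$ |
| Box with $r\ge k_+$ equal nonzero sides | $\min\{\lVert\beta\rVert,\ \varepsilon\sqrt r(\sigma+\lVert\beta\rVert)\}$ |
| $\ell_1$ ball of radius $B$ | $\min\{B,\ \sqrt{\varepsilon\sigma B}+\varepsilon\sqrt\ell\,B\}$ |
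| Box $b_i=i^{-a}$, $\frac12<a<1$, $\sigma=0$ | $\varepsilon^{2a-1}$ |
| Box $b_i=1/i$, $\sigma=0$ | $\varepsilon\ell^{3/2}$ |
| Box $b_i=i^{-a}$, $a>1$, $\sigma=0$ | $\varepsilon^a\sqrt\ell$ |
| Box $b_i=2^{-i}$, $\sigma=0$ | $2^{-(1+o(1))/\varepsilon}$ as $\eta\to0$ |

*Table 1: Rates up to constants, which may depend on $a$. The last five rows assume $d\ge3/\eta^2$. The first two rows with $r=d$ give the rates of [DDKLP25].*

**Missing vs. Replaced Data.** Apart from constants, the model enters only through the effective noise. It is read near index $1/\eta$ for erasures and near $1/(2\eta)$ for replacements. For polynomial decay this makes no difference. For geometric decay the optimal errors are $2^{-(1+o(1))/\eta}$ and $2^{-(1+o(1))/(2\eta)}$.

**Estimation Beyond $\eta=1/\sqrt d$.** The rate does not involve $d$. With decaying coefficients, the error can be much smaller than $\eta$ in arbitrarily high dimension.

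**The Logarithms Are Necessary.** The rates of [DDKLP25] contain no logarithms. Those in Table 1 are information-theoretic and persist with unlimited samples.

### 1.2 Overview of Techniques

**Duality.** The lower bounds of [DDKLP25] use explicit couplings for vectors with few distinct entries. For arbitrary $\beta$ we work with the dual problem and bound the distinguishing power of every function with small coordinate influences.

**A single scale.** Shifting $X_i$ by $z$ while fixing the label shifts the residual by $b_iz$. It also distorts the law of $X_i$, but a bounded function cannot be sensitive to many such distortions at once. This permits shifts of size about $w_i(M)$, where $1/M$ bounds the function.

**Three scales.** Subtracting a moving average in the label makes the function smaller, which permits longer shifts. Each repetition costs a constant factor. We show that three well-chosen repetitions always suffice.

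**Small label noise.** The adversary can afford to erase one of the top $k_+$ coordinates in nearly every sample. If that coordinate is chosen by rejection sampling, the hidden value is uniform on an interval of length $\sqrt\ell$. This produces the effective noise.

The upper bounds use clipped residuals and are proved in Appendix A.

### 1.3 Preliminaries

After permuting coordinates and flipping signs, we assume $\beta_i=b_i$. We write $Df$ for the expectation of $f$ under $D$, $G$ for a standard Gaussian, and $\mathrm{clip}_a$ for projection onto $[-a,a]$.

The *influence* $c_i(f)$ is the supremum of the change in $f$ when only coordinate $i$ changes. The label has index $0$, and the *total influence* is $\sum_{i\ge0}c_i(f)$.

**Fact 1.6 ([DDKLP25, Lemma 3.1]).** The laws of $\mathcal N(0,I_q)$ conditioned on coordinate sums $t$ and $t'$ have a coupling in which the expected number of differing coordinates is at most $1+|t-t'|$.

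**Fact 1.7 (Kantorovich duality [Vil03, Theorem 1.3]).** Let $\varrho\ge0$ be a lower semicontinuous cost on a Euclidean space. The least expected cost of a coupling of $D,D'$ equals $\sup(D\phi-D'\phi')$, over bounded continuous $\phi,\phi'$ with $\phi(z)-\phi'(z')\le\varrho(z,z')$.

**Claim 1.8.** Let $k\le2/\varepsilon$ and $m_*=\lceil\varepsilon^{-2}\rceil$.

1. $\max\{s\sqrt m,\Phi_m(s,\sqrt m)\}\le L_m\le ms$. In particular, $K_m\le2L_m$.
2. $\min(1,\varepsilon k)\,b_k\le R_k\le\|\beta\|$.
3. Restricting to $M\le m\le m_*$ increases $R_k$ by at most a factor $2$. In this range $w_i(M)\le3\sqrt\ell$.

*Proof.* Item 1 follows from the definition, since $(m,m,s)$ is feasible.

For item 2, either $m<k$ and $\|b_{>m}\|\ge b_k$, or $L_m\ge kb_k$. Taking $m=0$ gives the upper bound.

For item 3, suppose $m>m_*$. For $m_*<i\le m$ we have $b_i\le s$, so $ib_i\le\Phi_m(\tau,M)\le M\tau$. Lowering $m$ to $m_*$ thus adds at most $M\tau/\sqrt{m_*}\le\varepsilon M\tau$ to the tail. Feasibility survives both this change and replacing $M$ by $\min(M,m)$. ∎

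The same truncation applies to (1). For $m\le m_*$ and $s>0$, the choice $\tau=s$, $M=\min(m,3\sqrt\ell K_m/s)$ is feasible. This proves the comparison between $R_k$ and (1).

## 2 Warm-up: Couplings via Duality and a Single-Scale Bound

**Hardness via Influences.** The link between coordinate-wise adversaries, couplings and Kantorovich duality is due to [LPRT21]. We need a version that preserves the leading constant.

**Lemma 2.1.** Let $D,D'$ be distributions on $\mathbb R^{d+1}$. Suppose $Df-D'f\le(1-\gamma/4)\varepsilon$ for every upper semicontinuous $f$ of total influence at most $1$. Then there are adversaries under $D$ and $D'$ whose outputs can be coupled to agree with probability at least $1-2(d+1)e^{-\Omega(\eta n)}$.

*Proof.* For a probability vector $c$, let $\varrho(z,z')=\sum_ic_i\mathbb 1(z_i\ne z_i')$. Given $\phi,\phi'$ as in Fact 1.7, set $f(z)=\inf_{z'}[\phi'(z')+\varrho(z,z')]$. Then $\phi\le f\le\phi'$ and $c_i(f)\le c_i$. Also, $f$ is the infimum over sets $S$ and vectors $a$ of the continuous functions $\phi'(a_S,z_{S^c})+\sum_{i\in S}c_i$, so it is upper semicontinuous.

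Thus for every $c$, the optimal cost is at most $(1-\gamma/4)\varepsilon$. The vectors of disagreement probabilities of couplings form a bounded convex set. The minimax theorem, applied to its closure, gives one coupling in which each coordinate disagrees with probability at most $(1-\gamma/5)\varepsilon$.

Each adversary draws a partner for every sample from this coupling. For erasures, it erases the disagreements. For replacements, a fair coin decides which member of each pair is shown. Either way, each entry is modified with probability at most $(1-\gamma/5)\eta$, independently across samples. An adversary that would exceed its budget does nothing. Chernoff's bound and a union bound finish the proof. ∎

**Residual Profiles.** Fix $m\ge1$. For $J\subseteq[d]$, call a Borel function $\psi(x_J,y)$ *$M$-admissible* if $|\psi|\le1/M$ and $\sum_{i\in J}c_i(\psi)\le1$. Its *profile* is
$$g_\psi(r)=\mathbb E\,\psi(X_J,\,b_J^\top X_J+r).$$
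For $J\subseteq[m]$, let $\Phi_J$ be the part of the sum $\Phi_m$ indexed by $J$.

**Lemma 2.2 (Single scale).** Let $J\subseteq[m]$, $M\ge\sqrt m$ and $\tau>0$. If $\psi$ is $M$-admissible, then
$$|g_\psi(r)-g_\psi(r')|\le\frac{5(\tau+|r-r'|)}{\Phi_J(\tau,M)}.$$

*Proof.* Write $g=g_\psi$ and $c_i=c_i(\psi)$. Let $g_i(a,r)$ be the expectation defining $g(r)$ with $X_i$ fixed to $a$, and let $v_i(r)^2=\operatorname{Var}g_i(G,r)$. The variables $g_i(X_i,r)-g(r)$ are projections of $\psi(X_J,b_J^\top X_J+r)$ onto mutually orthogonal subspaces. Hence $\sum_iv_i(r)^2\le M^{-2}$.

The expectations $g_i(a+z,r)$ and $g_i(a,r+b_iz)$ evaluate $\psi$ at the same label, so they differ by at most $c_i$. Average over $a=G$. The second becomes $g(r+b_iz)$. The first becomes $\mathbb E[g_i(G,r)e^{zG-z^2/2}]$, which is within $v_i(r)e^{z^2/2}$ of $g(r)$ by Cauchy–Schwarz. With $T_i=w_i(M)/\sqrt2$, we obtain
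$$|g(r+h)-g(r)|\le E_i(r):=c_i+v_i(r)e^{T_i^2/2}\quad\text{whenever }|h|\le h_i:=\min(\tau,b_iT_i).$$

Since $\sum_{i\le m}e^{T_i^2}=\sum_{i\le m}M\sqrt{e/i}\le4M^2$, Cauchy–Schwarz gives $\sum_{i\in J}E_i(r)\le3$. Put $S=\sum_{i\in J}h_i\ge\Phi_J(\tau,M)/\sqrt2$, which we may assume positive. At every point $r$, some $i$ has $h_i>0$ and $E_i(r)\le3h_i/S$.

Walk from $r$ to $r'$, choosing such an $i$ at each point and stepping by $h_i$, with the last step shortened if necessary. The chosen $h_i$ sum to at most $|r-r'|+\tau$. So $g$ changes by at most $3(|r-r'|+\tau)/S$. ∎

## 3 Improved Bound via Three Scales

Applied directly, Lemma 2.2 has denominator $\Phi_m(s,\sqrt m)$. We now replace it by the larger quantity $L_m$. In this section $s>0$ and $\Phi=\Phi_m$.

**Definition 3.1.** A set $J$ is *$(\tau,\Lambda)$-smoothing* if every $\sqrt m$-admissible $\psi$ on $J$ satisfies $|g_\psi(r)-g_\psi(r')|\le(\tau+|r-r'|)/\Lambda$ for all $r,r'$.

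Supersets inherit this property, by conditioning on the extra coordinates. If a function $g$ satisfies the displayed inequality, its moving average $g_1(r)=\tau^{-1}\int_r^{r+\tau}g$ satisfies
$$\operatorname{Lip}(g_1)\le2/\Lambda,\qquad|g-g_1|\le2\tau/\Lambda.\tag{2}$$

From now on let $\Lambda=L_m/2$ and $\tau_0=\Lambda/\sqrt m$. The empty set is $(\tau_0,\Lambda/2)$-smoothing, because $|\psi|\le1/\sqrt m$.

**Lemma 3.2 (One refinement).** Let $J$ be $(\tau',\kappa\Lambda)$-smoothing, with $0<\tau'\le\tau_0$ and $0<\kappa\le1$. Suppose $J'\subseteq[m]\setminus J$ has $\Phi_{J'}(\tau,\Lambda/\tau')\ge\Lambda/25$. Then $J\cup J'$ is $(\tau,\kappa\Lambda/252)$-smoothing.

*Proof.* Given a $\sqrt m$-admissible $\psi$ on $J\cup J'$, set
$$\bar\psi(x_{J'},y)=\mathbb E\,\psi(X_J,x_{J'},b_J^\top X_J+y).$$
This function has the same profile as $\psi$. For each fixed $x_{J'}$, it is itself the profile of a $\sqrt m$-admissible function on $J$.

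Write $\bar\psi=\psi_1+\psi_2$, where $\psi_1$ is the moving average in $y$ over length $\tau'$. By (2), $\psi_1$ is $2/(\kappa\Lambda)$-Lipschitz in $y$, and $|\psi_2|\le2\tau'/(\kappa\Lambda)$. Also $c_i(\psi_2)\le2c_i(\psi)$. Thus $\kappa\psi_2/2$ is $(\Lambda/\tau')$-admissible. Lemma 2.2 bounds the increments of $g_{\psi_2}$ by $250(\tau+|r-r'|)/(\kappa\Lambda)$. Add the increments of $g_{\psi_1}$. ∎

**Lemma 3.3 (Three scales suffice).** If $s<\tau_0$, there are $\tau_1,\tau_2,\tau_3\in[s,\tau_0]$ with $\tau_3=s$ and $\Phi(\tau_j,\Lambda/\tau_{j-1})\ge\Lambda/5$ for $j=1,2,3$.

*Proof.* For $\tau\in[s,\tau_0]$, Claim 1.8 gives $\sqrt m\le\Lambda/\tau\le m$. As $\Lambda<L_m$, the triple $(m,\Lambda/\tau,\tau)$ is infeasible. Therefore
$$\Phi(\tau,\Lambda/\tau)>\Lambda.\tag{3}$$
In particular, once a scale equals $s$, all later scales can equal $s$.

Let $\tau_1$ be the least $\tau\in[s,\tau_0]$ with $\Phi(\tau,\sqrt m)\ge\Lambda/5$. It exists by (3) at $\tau_0$. We may assume $\tau_1>s$, so that $\Phi(\tau_1,\sqrt m)=\Lambda/5$.

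Put $M_1=\Lambda/\tau_1$ and $p=m^{3/4}$. For $i\le p$,
$$w_i(M_1)^2\le w_i(\sqrt m)^2+\log m\le5w_i(\sqrt m)^2.$$
These indices therefore contribute at most $\Lambda/\sqrt5$ to $\Phi(\tau_1,M_1)$. By (3),
$$\sum_{p<i\le m}b_iw_i(M_1)\ge\Lambda/2.$$

Let $\tau_2=\max(s,\Lambda/p)$. If some term of the last sum is at least $\tau_2$, monotonicity in $i$ gives $\Phi(\tau_2,M_1)\ge p\tau_2\ge\Lambda$. Otherwise none of its terms is truncated at $\tau_2$, and $\Phi(\tau_2,M_1)\ge\Lambda/2$.

Finally, we may assume $\tau_2=\Lambda/p$. For all $i\le m$,
$$w_i(\Lambda/s)^2\le w_i(p)^2+\tfrac12\log m\le2w_i(p)^2.$$
So (3) at $s$ gives $\Phi(s,p)\ge\Lambda/\sqrt2$. ∎

Let $N=\lceil4/\gamma\rceil$, and let $B$ be the set of multiples of $N$ in $[d]$. We reserve $B$ for the direction in which $\beta^+$ and $\beta^-$ differ.

**Proposition 3.4.** Let $m$ exceed a sufficiently large constant. Suppose $A$ is obtained from $[d]\setminus B$ by removing at most $m^{1/3}$ indices. Then $A$ is $(s,cL_m)$-smoothing, for an absolute constant $c>0$.

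*Proof.* If $s\ge\tau_0$, the empty set already has this property. Otherwise, deal the indices of $A\cap[m]$ cyclically into $J_1,J_2,J_3$.

The terms of $\Phi(\tau,M)$ are nonincreasing and at most $\tau$, and those indexed by $B$ carry at most a quarter of the sum. For the scales of Lemma 3.3, it follows that
$$\Phi_{J_j}(\tau_j,\Lambda/\tau_{j-1})\ge\frac13\left(\frac34\cdot\frac\Lambda5-(m^{1/3}+2)\frac\Lambda{\sqrt m}\right)\ge\frac\Lambda{25}.$$
Apply Lemma 3.2 three times, starting from the empty set. ∎

## 4 Proof of Theorem 1.5

Let $k=k_+$ and $R=R_k$, which we may assume positive. Put $\Delta=cR$ for a sufficiently small constant $c$. We will construct $\beta^\pm\in\mathrm{Box}(\beta)$ at distance $2\Delta$ whose laws $D_\pm=D_{\beta^\pm,\sigma}$ satisfy the hypothesis of Lemma 2.1. This suffices, since on identical datasets an estimate is at distance at least $\Delta$ from one of the two vectors.

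Let $m$ be the least index with $\varepsilon L_m>R/2$. It exists because $R\le\varepsilon L_d$, and $m\ge1$ because $L_0=0$. By minimality and Claim 1.8,
$$\|b_{>m-1}\|\ge R/2,\qquad b_k\le R<2\varepsilon ms,\qquad\Delta\le2c\varepsilon L_m.\tag{4}$$

If $\sigma<s/2$, then $s<2b_k\sqrt\ell$, and (4) gives
$$m\ge\frac1{4\varepsilon\sqrt\ell}\ge\varepsilon^{-3/4}.\tag{5}$$

So if $m$ is below a fixed constant, then $\sigma\ge s/2$ and $R\lesssim\varepsilon\sigma$. In that case take $\beta^\pm=\pm\Delta\beta/\|\beta\|$. Then $D_{\rm TV}(D_+,D_-)\le\Delta/\sigma\le\varepsilon/2$, and we are done. From here on, $m$ is large.

**The Hard Pair.** Let $x_i=\min(b_i^2,R^2/m)$. Then $\sum_ix_i\ge R^2/4$: use the first $m$ terms if $b_m^2\ge R^2/m$, and use (4) otherwise. Monotonicity gives
$$\sum_{i\in B}x_i\ge\frac{R^2}{4N}-\frac{R^2}m.$$
Group the indices of $B$ greedily into blocks whose $x_i$ sum to a value in $[R^2/m,2R^2/m)$. This gives at least $q=\lceil m/(16N)\rceil$ blocks, of which we keep $q$.

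Let $u_j$ be the restriction of $b$ to block $j$, normalized to unit length, and put $u=q^{-1/2}\sum_ju_j$. Define
$$\beta^\pm=b_{[d]\setminus B}\pm\Delta u.$$
On each block, $b$ has norm at least $R/\sqrt m$. Both vectors therefore lie in $\mathrm{Box}(\beta)$ once $c\le1/(4\sqrt N)$. Write $Z=u^\top X$.

**Lemma 4.1.** Let $A$ be as in Proposition 3.4. Let $\zeta$ be independent of $(X_A,X_B)$, with
$$D_{\rm TV}(\zeta,\zeta+h)\le2|h|/s\quad\text{for all }h.\tag{6}$$
Put $y_\pm=b_A^\top X_A+\zeta\pm\Delta Z$. Every Borel $f$ of total influence at most $1$ satisfies
$$\mathbb Ef(X_A,X_B,y_+)-\mathbb Ef(X_A,X_B,y_-)\lesssim\Delta/L_m.$$

*Proof.* Condition on $|Z|=z$, and define
$$\psi(x,y)=\tfrac12\mathbb E[f(x,X_B,y)\mid Z=z]-\tfrac12\mathbb E[f(x,X_B,y)\mid Z=-z].$$
Averaging over the sign of $Z$, the conditional difference equals
$$\mathbb E[g_\psi(\zeta+\Delta z)-g_\psi(\zeta-\Delta z)].\tag{7}$$

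Apply Fact 1.6 to the independent Gaussians $u_j^\top X$, with sums $\pm z\sqrt q$. Symmetrize the coupling by a common random permutation of these $q$ variables, and keep the part of $X_B$ orthogonal to the $u_j$ fixed. Each block then changes with probability at most $(1+2z\sqrt q)/q$.

The blocks are disjoint, so $|\psi|\le(1+z)/\sqrt q$. Also $c_i(\psi)\le c_i(f)$ for $i\in A$. Thus $\psi\sqrt{q/m}/(1+z)$ is $\sqrt m$-admissible.

By Proposition 3.4 and (2), $g_\psi$ is the sum of an $O((1+z)/L_m)$-Lipschitz function and a function bounded by $O((1+z)s/L_m)$. Using (6) for the second part, (7) is $O((1+z)z\Delta/L_m)$. Average over $z$. ∎

Now fix an upper semicontinuous $f$ of total influence at most $1$.

**Case $\sigma\ge s/2$.** Take $A=[d]\setminus B$ and $\zeta=\xi$, which satisfies (6). Lemma 4.1 and (4) give $D_+f-D_-f=O(c\varepsilon)\le\varepsilon/2$.

**Case $\sigma<s/2$.** Here $b_k>0$, so $k\le d$. The set $F=[k]\setminus B$ has size at least $(1-\gamma/4)k\ge(1+\gamma/2)/\varepsilon$.

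Realize both laws with the same $(X,\xi)$, and put $T=\sqrt\ell/2$. Draw a uniformly random ordered list of $\lfloor\varepsilon^{-1/4}\rfloor$ distinct indices from $F$. Go through the list, accepting index $i$ with probability
$$\mathbb 1(|X_i|\le T)\,e^{(X_i^2-T^2)/2},$$
and stop at the first accepted index $I$. Each trial succeeds with probability $2Te^{-T^2/2}/\sqrt{2\pi}\ge\varepsilon^{1/8}$. So all trials fail with probability at most $\varepsilon^2$. This event contributes at most $\varepsilon^2$ to $D_+f-D_-f$.

On success, condition on the list, on $I$, and on the values of the rejected coordinates. Then $X_I$ is uniform on $[-T,T]$, and the unexamined coordinates remain independent standard Gaussians.

Let $A$ be the set of unexamined indices outside $B$. By (5), at most $m^{1/3}$ indices were examined. Let $\zeta$ be $\xi$ plus the contribution of the examined coordinates to the label. Its uniform summand gives
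$$D_{\rm TV}(\zeta,\zeta+h)\le\frac{|h|}{2Tb_I}\le\frac{|h|}{b_k\sqrt\ell}\le\frac{2|h|}s.$$

Let $f^*=\inf_{x_I}f$. This function is upper semicontinuous, has total influence at most $1$, and satisfies $f^*\le f\le f^*+c_I(f)$. Apply Lemma 4.1 to $f^*$, with the rejected coordinates fixed. The conditional difference for $f$ is then at most $c_I(f)+O(c\varepsilon)$.

By symmetry, each index of $F$ is accepted with probability at most $1/|F|$. Therefore
$$D_+f-D_-f\le\frac\varepsilon{1+\gamma/2}+\varepsilon^2+O(c\varepsilon)\le(1-\gamma/4)\varepsilon.$$
This completes the proof of Theorem 1.5. ∎

## Appendix A: Omitted Details from Section 1

### A.1 Proof of Theorem 1.4(a)

Let $\mathcal C$ be the class of sets
$$\Big\{(x,y):\ u^\top\operatorname{sgn}(x)>t_1,\ \ y-\sum_i\mathrm{clip}_{a_i}(\theta_ix_i)>t_2\Big\},$$
where $u,\theta\in\mathbb R^d$, $a\in[0,\infty]^d$ and $t_1,t_2\in[-\infty,\infty)$.

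On $n$ points, infinite $a_i$ can be replaced by large finite ones. The $2nd$ hyperplanes $\theta_ix_i=\pm a_i$ then divide the parameter space into $(nd)^{O(d)}$ faces, on each of which both inequalities are linear in the parameters. So $\mathcal C$ has growth function $(nd)^{O(d)}$. By the Vapnik–Chervonenkis inequality, with probability $0.99$ the clean empirical measure is within $\varepsilon$ of $D_{\beta,\sigma}$ on all of $\mathcal C$.

Call $(\theta,\sigma')$ *plausible* if the adversary could have produced the observed data from a dataset whose empirical measure is within $\varepsilon$ of $D_{\theta,\sigma'}$ on $\mathcal C$. On the event above, the true pair is plausible. Write $R=R_{k_-}$.

**Lemma A.1.** Any two plausible pairs $(\beta,\sigma)$ and $(\theta,\sigma')$ satisfy $\|\theta-\beta\|\lesssim R(\beta,\sigma)+R(\theta,\sigma')$.

The estimator takes a sequence of plausible pairs along which $R$ tends to its infimum, and returns a limit point of their regression vectors. By the lemma, a limit point exists and is within $O(R(\beta,\sigma))$ of the truth.

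*Proof of Lemma A.1.* Write $D=D_{\beta,\sigma}$, $D'=D_{\theta,\sigma'}$ and $\delta=\theta-\beta$. The two witnessing datasets differ in at most $\varepsilon n$ entries per column. Suppose $f$ is a signed mixture of indicators of sets in $\mathcal C$, with total mass $O(1)$. Then
$$|D'f-Df|\le\varepsilon\sum_{i\ge0}c_i(f)+O(\varepsilon).\tag{8}$$
Both test functions below have this form, since a univariate function of bounded variation is a signed mixture of step functions.

By Claim 1.8, it suffices to fix a feasible triple with $M\le m\le m_*$ and $\tau>0$ for each pair, and to bound $\|\delta\|$ by a constant times the sum of the two objective values. By symmetry, assume the triple $(m,M,\tau)$ of $\beta$ has the larger $m$. Let $t=\|b_{>m}\|$, and let $t'$ be the tail term for $\theta$.

Outside a set $U$ of at most $2m$ indices, $\delta$ has norm at most $t+t'$. We may therefore assume $m\ge1$ and $\|\delta_U\|\ge\|\delta\|/2>0$. We will show that $\|\delta\|\lesssim\varepsilon M\tau+t$.

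**The Clipped Residual.** Write $w_i=w_i(M)$, and let $H=\{i\le m:b_iw_i>3\tau\}$. Feasibility gives $|H|\le M$. For $i\ge k_-$ we have $b_iw_i\le3s\le3\tau$, so also $\varepsilon|H|\le1-\gamma$.

Set $a_i=\infty$ on $H$, $a_i=2b_iw_i$ on $[m]\setminus H$, and $a_i=0$ for $i>m$. Then $\sum_{i\notin H}a_i\le6M\tau$. Define
$$\rho=y-\sum_i\mathrm{clip}_{a_i}(b_ix_i),\qquad V=\sum_i\big(b_iX_i-\mathrm{clip}_{a_i}(b_iX_i)\big).$$
The residual $\rho$ equals $V+\sigma G$ under $D$, and $V+\delta^\top X+\sigma'G$ under $D'$.

For $i\in[m]\setminus H$, monotonicity and feasibility give $b_i\le3M\tau/i$. Using $\mathbb E(|G|-z)_+^2\le e^{-z^2/2}$ and $m\le M^2$,
$$\mathbb EV^2\le t^2+\sum_{i\le m}\frac{9M^2\tau^2}{i^2}\Big(\frac i{eM^2}\Big)^2\le t^2+2\tau^2.$$
Hence $\|V\|_{L^2}+\sigma\le\nu:=3\tau+t$.

**A Coarse Bound.** Take $\lambda=4(12\varepsilon M\tau+\nu)/\gamma$ and $f=\min(1,|\rho|/\lambda)$. The total influence of $f$ is at most $1+|H|+12M\tau/\lambda$, and $Df\le\nu/\lambda$. By (8),
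$$D'f\le1-\gamma+\gamma/4+O(\varepsilon)\le1-\gamma/2.$$
Thus $|\rho|<\lambda$ with probability at least $\gamma/2$ under $D'$. Since $\mathbb P(|V|>\lambda)\le\gamma/4$, the Gaussian $\delta^\top X+\sigma'G$ lies in $[-2\lambda,2\lambda]$ with probability at least $\gamma/4$. It follows that
$$\|\delta\|+\sigma'\lesssim\varepsilon M\tau+\nu.$$
This finishes the proof if $\varepsilon M\ge1$.

**A Fine Bound.** Suppose $\varepsilon M<1$, so that $\|\delta\|+\sigma'\lesssim\nu$. Put $u=\delta_U/\|\delta_U\|$, $S=u^\top\operatorname{sgn}X$ and $h=\mathrm{clip}_1(S)$. As $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, the Paley–Zygmund inequality gives
$$\mathbb E[h\,\delta^\top X]=\sqrt{2/\pi}\,\|\delta_U\|\,\mathbb E\min(S^2,|S|)\gtrsim\|\delta\|.$$

Choose $\iota\in\{\pm1\}$ with $\iota(\sigma'-\sigma)\ge0$, and let $F(h,w)=h\tanh w+\iota\tanh^2w$. Now take $\lambda=C_0\nu$ for a large constant $C_0$, and $f=F(h,\rho/\lambda)$. Its total influence is at most
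$$4(1+|H|)+2\|u\|_1+36M\tau/\lambda\lesssim M.$$
So (8) gives $D'f-Df\lesssim\varepsilon M$.

For a lower bound, interpolate between the two laws. For $v\in[0,1]$, let $\sigma_v^2=(1-v)\sigma^2+v\sigma'^2$ and $W_v=(V+v\delta^\top X+\sigma_vG)/\lambda$. Gaussian integration by parts gives
$$\frac{d}{dv}\mathbb EF(h,W_v)=\frac{\mathbb E[\delta^\top X\,\partial_wF]}\lambda+\frac{\sigma'^2-\sigma^2}{2\lambda^2}\,\mathbb E[\partial_w^2F].$$
We have $\partial_wF=h+O(|w|)$, $\partial_w^2F=2\iota+O(|w|)$ and $\|W_v\|_{L^2}\lesssim1/C_0$. For large $C_0$, the first term is therefore $\Omega(\|\delta\|/\lambda)$ and the second is nonnegative. Integrating over $v$ gives
$$\|\delta\|\lesssim\varepsilon M\nu\le3\varepsilon M\tau+t.\qquad∎$$

### A.2 Proof of Theorem 1.4(b)

Put $T=2\sqrt\ell$ and $\mu=3T\varepsilon$. Set erased entries to zero and clip every covariate to $[-T,T]$, obtaining data $(\bar X,\tilde y)$. Let $\mathcal H$ be the Huber loss with $\mathcal H'(r)=\mathrm{clip}_1(r/\sigma)$, or $\mathcal H(r)=|r|$ if $\sigma=0$. Writing $\mathbb E_n$ for the sample average, the estimator minimizes the convex function
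$$\mathcal L(\theta)=\mathbb E_n\mathcal H(\tilde y-\theta^\top\bar X)+\mu\|\theta\|_1.$$

Let $m$ attain $R_k$, let $j=\min(m,\lfloor c_1/\mu^2\rfloor)$, and let $\beta^0$ keep the first $j$ coordinates of $\beta$. If $j<m$, then $j\ge k$, so $b_i\le K_m/i$ for $j<i\le m$. Hence
$$t:=\|b_{>j}\|\lesssim\|b_{>m}\|+\mu K_m.$$
Put $E_0=\mu(K_m+\sigma)+t$, so that $TE_0\lesssim\ell(R_k+\varepsilon\sigma)$. Fix any positive $\Delta\ge C_1TE_0$, with $C_1$ large. By convexity, it suffices to show $\mathcal L(\beta^0+\Delta u)>\mathcal L(\beta^0)$ for all unit vectors $u$.

**Clean Data.** Let $Q(r,v)=\mathcal H(r-v)-\mathcal H(r)$. Then
$$\mathbb EQ(\xi,\Delta G)=\int_\sigma^{\sqrt{\sigma^2+\Delta^2}}\mathbb E[G\,\mathcal H'(vG)]\,dv\ge\frac{c\Delta^2}{\sigma+\Delta}.$$
For a fixed $a\ge0$, the following hold together with probability $0.99$.

- In each column, $\bar X_i\ne X_i$ for at most a $2\varepsilon$-fraction of the samples, and $\mathbb E_n|\bar X_i-X_i|\le\mu$.
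- $\mathbb E_n|(\beta-\beta^0)^\top X|\le2t$.
- For all unit $u$, we have $\mathbb E_nQ(\xi,\Delta u^\top X)\ge c\Delta^2/(\sigma+\Delta)-\varepsilon\Delta$ and $\mathbb E_n(|u^\top X|-a)_+\le e^{-a^2/2}+\varepsilon$.

The first two follow from Chebyshev's inequality and a union bound. The third follows from Markov's inequality, since symmetrization and contraction bound the expected uniform deviation of a $1$-Lipschitz function of $u^\top X$ vanishing at zero by $4\sqrt{d/n}$.

**Corrupted Data.** Put $\tilde r=\tilde y-\beta^{0\top}\bar X$ and $\omega=\min\{1,|\tilde r-\xi|/(\sigma+\Delta)\}$. Subadditivity gives
$$\mathbb E_n\omega\le\varepsilon+\sum_{i\le j}\min\Big(2\varepsilon,\frac{\mu b_i}{\sigma+\Delta}\Big)+\frac{2t}{\sigma+\Delta}.$$
Moreover,
$$|Q(\tilde r,v)-Q(\xi,v)|\le\min\{2|v|,\ 2|\tilde r-\xi|,\ |v||\tilde r-\xi|/\sigma\}\le4(|v|+\Delta)\omega,$$
where the third term of the minimum is omitted if $\sigma=0$.

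Replacing $u^\top\bar X$ by $u^\top X$ in the loss costs at most $\mu\Delta\|u\|_1$. The penalty absorbs all but $2\mu\Delta\sqrt j$ of this cost. Therefore
$$\frac{\mathcal L(\beta^0+\Delta u)-\mathcal L(\beta^0)}\Delta\ge\frac{c\Delta}{\sigma+\Delta}-O\Big((1+a)\mathbb E_n\omega+e^{-a^2/2}+\varepsilon+\mu\sqrt j\Big).$$

If $\Delta\ge\sigma$, split the bound on $\mathbb E_n\omega$ at index $k$ to get $\mathbb E_n\omega\le\varepsilon+2c_1+2/C_1$. Also $\mu\sqrt j\le\sqrt{c_1}$. The right side is positive if we choose $a$ to be a large constant, then $c_1$ small and $C_1$ large.

If $\Delta<\sigma$, take $a=T$. Since $2\varepsilon\le\mu$ and $\sigma\le s$, every error term is $O(TE_0/\sigma)$. The main term is at least $c\Delta/(2\sigma)$, so the right side is again positive. ∎

### A.3 Derivation of Table 1

**Flat Vectors.** Let $r$ entries equal $b$ and the rest be zero. We may assume $m\le r$. If $m\le r/2$, the tail is $\Omega(\|\beta\|)$. Otherwise $L_m\asymp s\sqrt r+r\min(s,b)$, by Claim 1.8 and the feasible triple $(m,\sqrt m,s+2b\sqrt m)$. Thus
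$$R_k\asymp\min\{\|\beta\|,\ \varepsilon s\sqrt r+\varepsilon r\min(s,b)\}.\tag{9}$$
Substitute $s=\sigma$ when $r<k_-$. Substitute $s=\sigma+b\sqrt\ell$ when $r\ge k_+$, noting that then $\ell\le r$.

**The $\ell_1$ Ball.** Here $B$ denotes the radius. For $1\le m\le m_*$, the triple $(m,\sqrt m,s+3B\sqrt{\ell/m})$ is feasible. Since $b_i\le B/i$,
$$R_k\lesssim B/\sqrt m+\varepsilon\sigma\sqrt m+\varepsilon B\sqrt\ell.$$
Take $m=\min(m_*,\lceil B/(\varepsilon\sigma)\rceil)$, or use $R_k\le B$ if $B<\varepsilon\sigma$.

For the lower bound, the term $\sqrt{\varepsilon\sigma B}$ matters only when $\sigma\ge\varepsilon B$. Then (9) with $r=\lceil B/(\varepsilon\sigma)\rceil$ and $b=B/r$ gives $\Omega(\min(B,\sqrt{\varepsilon\sigma B}))$.

For the other term, take $k$ entries equal to $B/(2k)$ and $r=\lceil\varepsilon^{-3/2}\rceil$ further entries equal to $B/(2r)$. If $m\le r/2$, the tail is $\Omega(\varepsilon^{3/4}B)$. Otherwise $w_k(\sqrt m)\gtrsim\sqrt\ell$, so $L_m\gtrsim B\sqrt\ell$.

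**Polynomial Decay.** Take $m=m_*$, $M=4\sqrt m\ge2k$ and $\tau=s+\frac2M\sum_{k\le i\le m}b_iw_i(M)$. This triple is feasible, so
$$R_k\lesssim s+\varepsilon\sum_{k\le i\le m_*}b_i\sqrt{\log(em_*/i)}+\|b_{>m_*}\|.$$
Substituting $b_i=i^{-a}$ gives the three upper bounds.

For the lower bounds, restrict to $m\le m_*$, where the tail is $\Theta((m+1)^{1/2-a})$. This settles $a<1$. For $a\ge1$, let $p=(a-\frac14)/(a-\frac12)>1$. If $m\le\varepsilon^{-p}$, the tail is $\Omega(\varepsilon^{a-1/4})$, which exceeds the claimed rate. Otherwise Claim 1.8 gives
$$L_m\gtrsim\sqrt\ell\sum_{k\le i\le\varepsilon^{-(1+p)/2}}i^{-a},$$
as required.

**Geometric Decay.** Claim 1.8 and the triple $(k,k,s)$ give $2^{-k}\lesssim R_k\lesssim\sqrt\ell\,2^{-k}$. Let $\eta\to0$ and then $\gamma\to0$.

### A.4 Related Work

**Comparison with [DDKLP25].** That paper is the closest to this one, and we use its coupling (Fact 1.6) in Lemma 4.1. Its bounds depend on $\beta$ only through the norm, so they do not improve on the zero estimator for the last four rows of Table 1. Its matching estimators run in polynomial time. Our constant-factor estimator is not efficient.

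**Comparison with [CCM13] and [LPRT21].** The replacement model appears in [CCM13] as *distributed corruption*. For $r$-sparse vectors, their error bound has corruption term $O(\eta\sqrt r\log d\,(\|\beta\|+\sigma))$. The work [LPRT21] treats mean estimation and introduces the coupling distance behind Lemma 2.1.

**Milder Missingness.** In [CKK26], only a small fraction of the samples is masked in a data-dependent way, and the rest are masked at random. That restriction allows dimension-free error without assumptions on the shape of $\beta$.

**Borrowed Tools.** Studying minimax risk through boxes goes back to [DLM90]. Section A.1 builds on the minimum distance method [DL88]. Weights of the form $\sqrt{\log(m/i)}$ are familiar from the analysis of SLOPE [BLT18], where they control sampling noise. Here they describe an error that remains with infinite data. The penalized Huber estimator is standard in robust sparse regression [DT19, SF25], and Section A.2 contributes only its analysis in terms of $R_k$.

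### A.5 Open Problems

Theorem 1.4(b) loses a factor $\log(1/\eta)$ and reads the effective noise at a smaller index. We do not know whether a polynomial-time estimator can match Theorem 1.4(a).

Our lower bound also uses the independence of the covariates. We do not know a constant-factor formula of this kind for correlated covariates.
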